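\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,vmargin=28mm,hmargin=34mm]{geometry}

\newcommand{\aA}{\mathcal{A}}
\newcommand{\VVc}{\mathsf{VV_c}}
\newcommand{\VV}{\mathsf{VV}}
\newcommand{\MV}{\mathsf{MV}}
\newcommand{\SV}{\mathsf{SV}}
\newcommand{\VB}{\mathsf{VB}}
\newcommand{\MB}{\mathsf{MB}}
\newcommand{\SB}{\mathsf{SB}}
\newcommand{\Vector}{\mathsf{Vector}}
\newcommand{\Multiset}{\mathsf{Multiset}}
\newcommand{\Set}{\mathsf{Set}}
\newcommand{\Broadcast}{\mathsf{Broadcast}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label={\normalfont(\alph*)},noitemsep}
\setlist[itemize]{label=--,noitemsep}

\begin{document}

\begin{center}
{\Large\textbf{A Short Proof of the Hierarchy of \\ Weak Models of Distributed Computing}\par}
\bigskip
Claude. Autonomous unpublished manuscript
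\end{center}

\bigskip
\noindent\textbf{Abstract.}
Hella et al.\ compared seven variants of the port-numbering model, for deterministic algorithms in anonymous networks with a known degree bound~$\Delta$. They proved that the corresponding classes of graph problems satisfy
\[
\SB \subsetneq \MB = \VB \subsetneq \SV = \MV = \VV \subsetneq \VVc,
\]
both with and without a restriction to constant time. We give a short, self-contained proof of this theorem.

The difficult step is to show that nodes with numbered outgoing ports lose no power if they receive their messages as a set. The original proof compares nested descriptions of neighbourhoods. We replace these by a set of port numbers that is passed back and forth along each edge. Its size never increases, never reaches zero, and drops whenever two senders are confused. The simulation takes $2\Delta-2$ extra rounds, matching the known bound, and adds only $O(\Delta^3)$ bits to a message.

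\section{Introduction}

A node in an anonymous network may or may not be able to address its neighbours separately, tell its incoming messages apart, or count equal messages. Hella et al.~\cite{hella} determined which of these abilities affect the set of solvable graph problems. This work gives a simpler proof of their classification. We begin with their definitions, in slightly different notation.

\subsection{Port Numbering}

Graphs are finite, simple, and undirected. We write $N(v)$ for the set of neighbours of $v$, and $[k]=\{1,\dotsc,k\}$. A \emph{port numbering} $(\pi,\iota)$ gives each node $v$ two bijections
\[
\pi(v,\cdot),\ \iota(v,\cdot)\colon N(v)\to[\deg(v)].
\]
Node $v$ writes to its neighbour $u$ through \emph{outgoing port} $\pi(v,u)$, and reads from $u$ through \emph{incoming port} $\iota(v,u)$. The numbering is \emph{consistent} if $\pi=\iota$. In the notation of \cite{hella}, this is the map $p((u,\pi(u,v)))=(v,\iota(v,u))$.

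\subsection{State Machines}

Fix a degree bound $\Delta\ge1$. A \emph{state machine} has a set of states, finitely many of which are \emph{stopping states}, and a set $M$ of messages with a blank symbol $m_0$. Both sets may be infinite. Its behaviour is given by three functions $z_0$, $\mu$, and~$\delta$.

Node $v$ starts in state $x_0(v)=z_0(\deg(v))$. In round $t\ge1$ it receives a vector $\vec a\in M^\Delta$, whose entry $\iota(v,u)$ is $\mu(x_{t-1}(u),\pi(u,v))$ for each $u\in N(v)$, and whose other entries are blank. It then moves to state $x_t(v)=\delta(x_{t-1}(v),\vec a)$. Once in a stopping state, a node stays there and sends only blanks; that state is its \emph{output}.

\subsection{Algorithm Classes}

An \emph{algorithm} consists of one state machine for each $\Delta$. The class of all algorithms is called $\Vector$. An algorithm belongs to
\begin{itemize}
\item $\Multiset$ if $\delta(x,\vec a)$ depends only on $x$ and the multiset of entries of $\vec a$,
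\item $\Set$ if $\delta(x,\vec a)$ depends only on $x$ and the set of entries of $\vec a$,
\item $\Broadcast$ if $\mu(x,i)$ does not depend on $i$.
\end{itemize}
In the algorithms that we construct, nodes remember their degree and the round number, and ignore blank entries of $\vec a$.

\subsection{Problem Classes}

A \emph{graph problem} $\Pi$ has a finite output set $Y$, and specifies for each graph $G=(V,E)$ a set $\Pi(G)$ of \emph{solutions} $V\to Y$. An algorithm \emph{solves $\Pi$ in time $T$} if, for every $\Delta$, every $G$ of maximum degree at most $\Delta$, and every port numbering of $G$, its machine for $\Delta$ stops at all nodes within $T(\Delta,|V|)$ rounds and outputs a solution. The problems solvable by each kind of algorithm form the following classes:
\begin{center}
\begin{tabular}{l|ccc}
 & $\Vector$ & $\Multiset$ & $\Set$ \\ \hline
no restriction on $\mu$ & $\VV$ & $\MV$ & $\SV$ \\
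$\Broadcast$ & $\VB$ & $\MB$ & $\SB$
\end{tabular}
\end{center}
The seventh class, $\VVc$, is defined like $\VV$, except that the algorithm only has to work for consistent port numberings. For each class $\mathsf C$, the \emph{constant-time} class $\mathsf C(1)$ is obtained by requiring that $T$ depends only on $\Delta$.

\section{Contributions}

We give a new proof of the main theorem of \cite{hella}.

\begin{theorem}[Hella et al.]\label{thm:main}
We have
\begin{gather*}
\SB \subsetneq \MB = \VB \subsetneq \SV = \MV = \VV \subsetneq \VVc, \\
\SB(1) \subsetneq \MB(1) = \VB(1) \subsetneq \SV(1) = \MV(1) = \VV(1) \subsetneq \VVc(1).
\end{gather*}
\end{theorem}

The proof uses no outside results, and it retains the time bounds of all the simulations in \cite{hella}. It is simpler in two ways.

First, the central equality $\SV=\VV$ comes from a different algorithm. Adjacent nodes exchange subsets of $[\Delta]$ according to one rule:
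\begin{quote}
\emph{Reply to a set $Q$ with the set of outgoing port numbers through which your neighbours sent you $Q$.}
\end{quote}
A neighbour that sends $Q$ to $v$ must lie behind one of the ports of $v$ listed in $Q$. So at most $|Q|$ neighbours do so, and the reply is no larger than $Q$. It is smaller if two of them used the same port number. This is the whole combinatorial content of the proof. As a by-product, the simulation adds only $O(\Delta^3)$ bits to each message.

Second, the three separations are instances of one problem: give different outputs to two nodes of equal degree. Each impossibility proof is a direct check on one explicit graph. Modal logic, bisimulation, and Hall's theorem are not needed. The logical characterisation of the constant-time classes is a separate result of \cite{hella}, which we neither use nor reprove.

\section{Related Work}

\subsection{Sets versus Multisets}

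The only earlier proof of $\SV=\MV$ that we know of is that of Hella et al.\ \cite[Theorem~4]{hella}, who remark that it can be adapted to give $\SV=\VV$. We keep their plan: first compute tags that distinguish the neighbours of each node, then attach the tags to all messages.

Their tags record everything that a node has heard in about $2\Delta$ rounds. To analyse them, they follow equal records from a node to its neighbours, on to the neighbours of one of these, and back. This shows that two confused neighbours belong to a class of similar neighbours that grows as one goes back in time \cite[Lemmas 5 and~6]{hella}. Our count has the same source, namely that the outgoing ports of a node are distinct, and it too gains one unit per two rounds. The difference is that our nodes compute a set whose size is the required bound. The count can then be read off the definition, and no neighbourhoods are compared.

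Lempi\"ainen~\cite{lempiainen} states the overhead of the original simulation as $2\Delta-2$ rounds. He proves that, for each $\Delta\ge2$, there is a port-numbered graph of maximum degree at most $\Delta$ in which, under any $\Set$ algorithm, some node receives equal messages from two neighbours in all of the first $2\Delta-2$ rounds. Thus distinct tags cannot be computed faster than we compute them.

\subsection{The Other Relations}

Results close to $\VB=\MB$ and $\MV=\VV\subsetneq\VVc$ go back to Boldi et al.~\cite{boldi} and Yamashita and Kameda~\cite{yamashita}. The idea of Section~\ref{sec:sort}, sorting message histories, is due to \AA strand and Suomela~\cite{astrand} and is also used in \cite{hella}; we only shorten its verification.

The ideas behind the separations also appear in \cite{hella}: counting neighbours by degree, choosing a leaf of a star, and extracting a perfect matching from a symmetric consistent numbering. Our third graph is the classical cubic graph without a perfect matching, which is drawn with a symmetric numbering in \cite[Figure~9]{hella}.

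\section{Relations between the Classes}

\subsection{Equality $\SV=\VV$}

\begin{theorem}\label{thm:set}
If a $\Vector$ algorithm solves $\Pi$ in time $T$, then a $\Set$ algorithm solves $\Pi$ in time $T+2\Delta-2$. Each message of the new algorithm consists of $O(\Delta^3)$ bits and at most one message of the old one.
\end{theorem}

Fix a port-numbered graph of maximum degree at most $\Delta$. For adjacent nodes $u$ and $v$ we define sets $R_t(v,u)\subseteq[\Delta]$, the \emph{replies} of $v$ to $u$. Let $R_0(v,u)=[\Delta]$, and for $t\ge0$ and $Q\subseteq[\Delta]$ let
\begin{align}
f_v^{t+1}(Q) &= \{\pi(w,v) : w\in N(v),\ R_t(w,v)=Q\}, \label{eq:table}\\
R_{t+1}(v,u) &= f_v^{t+1}\bigl(R_t(u,v)\bigr). \label{eq:reply}
\end{align}
We call the functions $f_v^1,f_v^2,\dotsc$ the \emph{tables} of $v$.

\begin{lemma}\label{lem:shrink}
For all adjacent $u,v$ and all $t\ge0$ we have
\[
\pi(u,v)\in R_t(v,u)
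\qquad\text{and}\qquad
|R_{t+1}(v,u)|\le|R_t(u,v)|.
\]
The inequality is strict if $v$ has a neighbour $u'\ne u$ with $\pi(u',v)=\pi(u,v)$ and $R_t(u',v)=R_t(u,v)$.
\end{lemma}

\begin{proof}
The membership is clear for $t=0$; for later replies, take $w=u$ in \eqref{eq:table}. Now let $Q=R_t(u,v)$ and $W=\{w\in N(v):R_t(w,v)=Q\}$. The numbers $\pi(v,w)$ for $w\in W$ are distinct, and by the membership they lie in $Q$. Hence $|W|\le|Q|$. The set $R_{t+1}(v,u)$ is the image of $W$ under $w\mapsto\pi(w,v)$. It therefore has at most $|W|$ elements, and fewer if $u'$ exists.
\end{proof}

A node cannot tell which outgoing port leads to the sender of a given set. It therefore sends its tables to all neighbours and lets them look up the replies. Define the \emph{tag}
\[
\tau_t(u,v)=\bigl(\pi(u,v),\,f_u^1,\dotsc,f_u^t\bigr).
\]

\begin{lemma}\label{lem:tags}
With a $\Set$ algorithm, each node can compute its first $t$ tables in $t$ rounds. For each node $v$, the tags $\tau_{2\Delta-2}(u,v)$, $u\in N(v)$, are pairwise distinct.
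\end{lemma}

\begin{proof}
Starting from $[\Delta]$ and applying \eqref{eq:reply} in both directions along the edge, we see that
\begin{equation}\label{eq:lookup}
\tau_t(u,v)\text{ and }f_v^1,\dotsc,f_v^t\text{ determine }R_0(u,v),\dotsc,R_t(u,v).
\end{equation}
In round $t+1$, let each node $u$ send $(i,f_u^1,\dotsc,f_u^t)$ to each port $i$. By \eqref{eq:lookup}, node $v$ learns the set of pairs $(\pi(u,v),R_t(u,v))$, $u\in N(v)$. By \eqref{eq:table}, this set determines $f_v^{t+1}$.

Suppose that $\tau_{2\Delta-2}(u,v)=\tau_{2\Delta-2}(u',v)$ for some $u\ne u'$. Then $\pi(u,v)=\pi(u',v)$, and \eqref{eq:lookup} gives $R_t(u,v)=R_t(u',v)$ for all $t\le2\Delta-2$. By Lemma~\ref{lem:shrink},
\[
|R_{t+2}(u,v)|\le|R_{t+1}(v,u)|<|R_t(u,v)|
\qquad\text{for }t=0,2,\dotsc,2\Delta-2.
\]
These are $\Delta$ strict decreases from $|R_0(u,v)|=\Delta$. So $R_{2\Delta}(u,v)$ is empty, although it contains $\pi(v,u)$.
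\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:set}]
Let $\aA$ be the given machine for $\Delta$. The nodes compute tables for $2\Delta-2$ rounds and then simulate $\aA$, attaching $\tau_{2\Delta-2}(u,v)$ to every message from $u$ to~$v$. In the first simulated round, node $v$ lists the tags that it receives in some fixed order. In this and every later round, it gives $\aA$ the vector whose $j$th entry is the message carrying the $j$th tag, or $m_0$ if there is no such message.

Let $\iota'(v,u)$ be the position of the tag of $u$ in the list of $v$; these positions are distinct by Lemma~\ref{lem:tags}. A neighbour that is missing from the list started in a stopping state and sends only blanks, so we give such neighbours the remaining numbers in any order. If $v$ itself starts in a stopping state, choose $\iota'(v,\cdot)$ arbitrarily. The simulation is then the execution of $\aA$ under the port numbering $(\pi,\iota')$, so it stops within $T$ rounds with a solution.

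Finally, a table has at most $\Delta$ nonempty values, and each can be written together with its argument in $2\Delta$ bits. Thus a tag takes $O(\Delta^3)$ bits.
\end{proof}

\subsection{Equality $\MB=\VB$}\label{sec:sort}

The next simulation gives $\MB=\VB$. It also shows that $\MV=\VV$ holds without any extra rounds.

\begin{theorem}\label{thm:multiset}
If a $\Vector$ algorithm solves $\Pi$ in time $T$, then so does a $\Multiset$ algorithm. If the former is in $\Broadcast$, then so is the latter.
\end{theorem}

\begin{proof}
Let $\aA$ be the given machine for $\Delta$, and fix a linear order on its messages. Each node simulates $\aA$ and stops when $\aA$ does. Let $h_t(u,v)$ be the word formed by the first $t$ simulated messages from $u$ to $v$. In round $t$, a running node $u$ sends $h_t(u,v)$ to $v$. Node $v$ sorts the words $h_t(u,v)$, $u\in N(v)$, lexicographically, and gives their last letters to $\aA$ in this order, padded with blanks.

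The words of stopped neighbours are not delivered, but $v$ can supply them. It knows the multiset of the words $h_{t-1}(u,v)$, which initially consists of $\deg(v)$ empty words. From this it removes the prefix of length $t-1$ of each word just received, and it appends $m_0$ to each word that remains. We have described a $\Multiset$ algorithm, which broadcasts if $\aA$ does.

Run it for $T=T(\Delta,|V|)$ rounds. Let $\iota'(v,\cdot)$ number the neighbours $u$ of $v$ in the lexicographic order of $h_T(u,v)$, with ties broken arbitrarily. A sorted list of words stays sorted when all words are cut to length $t$. Hence in every round the messages were given to $\aA$ in the order $\iota'$. The simulation is thus the execution of $\aA$ under $(\pi,\iota')$, and it has stopped with a solution.
\end{proof}

\subsection{Separating the Classes}

\begin{theorem}\label{thm:sep}
Each of the following contains a graph problem:
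\[
\text{\normalfont(a)}\ \ \MB(1)\setminus\SB,\qquad
\text{\normalfont(b)}\ \ \SV(1)\setminus\VB,\qquad
\text{\normalfont(c)}\ \ \VVc(1)\setminus\VV.
\]
\end{theorem}

\begin{proof}
For a graph $H$, let $\Pi_H$ be the following problem: if the input is isomorphic to $H$, some two nodes of equal degree must give different outputs; on other inputs, all outputs are allowed. The output set is $\{0,1\}$ in (a) and (b), and $[3]^3$ in (c).

In each case we solve $\Pi_H$ in one round in the stronger model. For the weaker model we give a port numbering of $H$ with this property: whenever nodes of equal degree are in equal states, they receive the same information in the next round. Initial states depend only on degrees, so by induction all states do, and the algorithm fails on $H$.

\medskip
(a) Let $H$ be a three-node path with two leaves attached to each end and one leaf attached to the middle. All degrees are $1$ or $3$. In $\Multiset\cap\Broadcast$, each node broadcasts its degree and outputs the parity of the number of adjacent leaves. This separates the middle of the path from its ends.

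In $\Set\cap\Broadcast$, take any port numbering, and suppose that the nodes of degree $d$ broadcast $a_d$. Apart from the padding, which depends only on the degree, every leaf receives $\{a_3\}$ and every other node receives $\{a_1,a_3\}$.

\medskip
(b) Let $H$ be a three-node path. In $\Set$, each node sends $i$ to port $i$, and outputs $1$ if and only if it receives the number $2$. Exactly one leaf does so. In $\Broadcast$, under any port numbering, both leaves receive the same message through their only port.

\medskip
(c) Let $H$ consist of a node $c$, three disjoint $5$-cycles $C_k=(v_{k,0},\dotsc,v_{k,4})$, and the edge sets
\[
M_k=\bigl\{\{c,v_{k,0}\},\ \{v_{k,1},v_{k,3}\},\ \{v_{k,2},v_{k,4}\}\bigr\},\qquad k\in[3].
\]
This graph is $3$-regular. It has no perfect matching, because deleting $c$ leaves three components of odd order.

Let each node send $i$ to port $i$. A node of degree $3$ outputs the three numbers that it receives, in the order of its incoming ports; other nodes output $(1,1,1)$. Suppose that, under a consistent numbering of $H$, all nodes output the same triple $(j_1,j_2,j_3)$. Then $\pi(v,u)=i$ implies $\pi(u,v)=j_i$. Hence $i\mapsto j_i$ is an involution of $[3]$, and it has a fixed point $i$. The edges numbered $i$ at both ends form a perfect matching, a contradiction. Thus $\Pi_H\in\VVc(1)$.

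For the lower bound, label both directions of each edge of $M_k$ with $k$. Of the other two numbers in $[3]$, use one for the forward direction around $C_k$ and one for the backward direction. Each node now has one outgoing and one incoming arc with each label. We obtain a port numbering by letting both $\pi(u,v)$ and $\iota(v,u)$ be the label of the arc $(u,v)$. If all nodes are in state $x$, they all receive $\mu(x,i)$ through port $i$, for each $i\in[3]$.
\end{proof}

\begin{remark}
As in \cite{hella}, a second round gives one-bit outputs in (c): a node outputs $1$ if and only if no neighbour has a lexicographically larger triple. Both outputs occur, since $H$ is connected and the triples are not all equal.
\end{remark}

\subsection{Conclusions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By definition, $\SB\subseteq\MB\subseteq\VB\subseteq\VV$ and $\SV\subseteq\MV\subseteq\VV\subseteq\VVc$. Theorem~\ref{thm:set} gives $\VV\subseteq\SV$, and Theorem~\ref{thm:multiset} gives $\VB\subseteq\MB$. The extra time depends only on $\Delta$, so all these inclusions also hold for the constant-time classes. Theorem~\ref{thm:sep} gives the three strict inclusions in both chains.
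\end{proof}

\paragraph{Open Questions Related to Message Size.}
Hella et al.\ ask whether their simulations need such large messages. Theorem~\ref{thm:set} gives a partial answer: for $\SV=\MV=\VV$, if $2\Delta-2$ extra rounds are allowed, then $O(\Delta^3)$ extra bits per message suffice, whatever the running time and the size of the graph. We do not know the best dependence on $\Delta$. Our proof of $\MB=\VB$ still sends whole histories, and leaves that part of the question open.

\end{document}
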